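# A single convex kernel for the class of lower-$C^{1,\alpha}$ functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis and Malick proved that a locally Lipschitz function on an open subset of $\mathbb R^n$ is $\alpha$-weakly convex exactly when it is lower-$C^{1,\alpha}$. For each $0<\alpha\le1$ we construct one convex $C^{1,\alpha}$ function $\Phi$ such that these functions are, locally, precisely the maxima of $g(z,t)-t\Phi(x-z)$ over a box of $\mathbb R^n\times(0,\infty)$, with $g$ of class $C^{1,\alpha}$. The number of parameters thus becomes $n+1$ instead of $2n$. For $\alpha<1$ this is optimal among jointly $C^{1,\alpha}$ kernels chosen independently of the function: the Hausdorff dimension of the parameter set can be arbitrarily close to $n$, but must exceed $n$. The representation extends to every concave modulus, and $n+1$ remains optimal in the corresponding class of kernels for every non-Lipschitz modulus.

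**Key words** Maximum function, lower-$C^{1,\alpha}$ function, weak convexity, generalized conjugacy, Cantor function.

**AMS Subject Classification** *Primary* 26B25; *Secondary* 49J52, 28A78.

## 1 Introduction

A real function $f$ on an open subset of $\mathbb R^n$ is lower-$C^k$ (or $LC^k$) when, near each point, it has the form $\max_{s\in S}F(x,s)$, where $S$ is compact and $F$ is continuous together with its $x$-derivatives of order at most $k$. The class $LC^1$ goes back to Spingarn [12] and the class $LC^2$ to Rockafellar [9]. The latter showed that $f\in LC^2$ if and only if, locally, $f+\frac t2\|\cdot\|^2$ is convex for some $t>0$. Equivalently,
$$f(x)=\max_{z\in S}\Big\{g(z)-\frac t2\|x-z\|^2\Big\},\tag{1}$$
with $S\subset\mathbb R^n$ compact and $g$ continuous. So one convex function generates the whole class. This fact underlies the proximal transform [10, Chapter 11] and Lasry–Lions regularization [7].

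Daniilidis and Malick [4] introduced the intermediate classes $LC^{1,\alpha}$, $0<\alpha\le1$. Their main result [4, Theorem 8] identifies $LC^{1,\alpha}$ with the class of locally Lipschitz $\alpha$-weakly convex functions. Duda and Zajíček [5] later obtained representations as suprema of smooth functions for arbitrary moduli and in superreflexive spaces; see also [2] for marginal functions. The proof in [4] uses the minorants
$$x\mapsto f(z)+\langle p,x-z\rangle-\sigma\|x-z\|^{1+\alpha},\qquad p\in\partial f(z).\tag{2}$$
Apart from the additive constant and $\sigma$, which can be taken to be an integer, they depend on the $2n$ parameters $(z,p)$.

When $\alpha=1$, completing the square merges $z$ and $p$ and gives (1). When $\alpha<1$, the obvious analogue of (1) is false. Indeed, no function $a-t\|x-z\|^{1+\alpha}$ touches $-x_1-\|x\|^{1+\alpha}$ from below at the origin: equality of the gradients would force $z\ne0$, and the minorant would then be $C^2$ near the origin.

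We show that (1) nevertheless has an exact counterpart, in which the derivative of the kernel is a Cantor staircase. Our results are the following.

- For every concave modulus $\omega$ there is an explicit convex function $\Phi\in C^{1,\omega}(\mathbb R^n)$ such that the locally Lipschitz $\omega$-weakly convex functions are exactly those locally of the form
$$f(x)=\max_{z\in[-\rho,\rho]^n,\ t\in[\lambda,2\lambda]}\{g(z,t)-t\Phi(x-z)\},\tag{3}$$
with $\rho,\lambda>0$ and $g\in C^{1,\omega}$. The ratio $t/\lambda$ can be confined to a fixed compact set of arbitrarily small dimension (Theorem 10). A global inversion formula holds on open convex sets (Theorem 9).
- If $\omega(r)/r\to\infty$ as $r\to0$, no fixed, jointly $C^{1,\omega}$ kernel with $n$ parameters generates the class (Theorem 13).
- For $\omega(r)=r^\alpha$ with $\alpha<1$, this remains true even if the kernel contains finitely many further real variables that are fixed according to $f$ (Theorem 14).

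To our knowledge, neither the representation nor the lower bounds were known for any $\alpha<1$.

**Remark 1 (terminology and sources)** The $\omega$-weakly convex functions are also called locally semiconvex, or strongly paraconvex, with modulus a multiple of $\omega$. Lemma 6 adapts part of [4, Theorem 7]. Lemma 8 uses the classical nested interval method for badly approximable numbers and lacunary sequences [11], [8]. The chaining in Lemma 12 is akin to the density argument behind sharp forms of Sard's theorem [1]. The smoothness of $g$ relies on an insertion theorem of Kryštof [6].

## 2 Prerequisites and definitions

We write $\partial f$ for the Clarke subdifferential [3], $|A|$ for the Lebesgue measure of a set $A$, and $\mathcal H^n$, $\dim_H$ for Hausdorff measure and dimension.

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. Then $\omega$ is subadditive, $\omega^{-1}$ is superadditive, and $\omega(r)/r$ is nonincreasing. We call $\omega$ *non-Lipschitz* if $\omega(r)/r\to\infty$ as $r\to0$. Otherwise $\omega(r)$ is comparable to $r$ near $0$. Throughout,
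$$W(r):=r\,\omega(r).$$
A map $P$ *has modulus* $L\omega$ if $\|P(x)-P(y)\|\le L\omega(\|x-y\|)$ for all $x,y$. A $C^1$ function is of class $C^{1,\omega}$ if on each compact set its gradient has modulus $L\omega$ for some $L$. When $\omega(r)=r^\alpha$ we write $\alpha$ in place of $\omega$.

**Definition 2 ($\omega$-weakly convex function)** A locally Lipschitz function $f$ on an open set $U\subset\mathbb R^n$ is *$\omega$-weakly convex* if each point has an open convex neighborhood $V\subset U$ on which, for some $\sigma>0$,
$$f(\theta x+(1-\theta)y)\le\theta f(x)+(1-\theta)f(y)+\sigma\theta(1-\theta)W(\|x-y\|)\tag{4}$$
for all $x,y\in V$ and $\theta\in[0,1]$.

**Definition 3 (lower-$C^{1,\omega}$ function)** We write $f\in LC^{1,\omega}$ if on a ball around each point $f$ has a lower-$C^1$ representation such that, for some $\sigma>0$,
$$\|\nabla_xF(y,s)-\nabla_xF(x,s)\|\le\sigma\omega(\|y-x\|)\quad\text{whenever }F(x,s)=f(x).$$

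For $\omega(r)=r^\alpha$ these are the two notions of [4]. The next definition specifies how parameters are counted.

**Definition 4 (generating pair)** Let $K:\mathbb R^n\times\mathbb R^d\to\mathbb R$ and $T\subset\mathbb R^d$. The pair $(K,T)$ *generates* a class of functions if every member $f$ can be written, near each point of its domain, as
$$f(x)=\max_{s\in S}\{g(s)-K(x,s)\},$$
with $S\subset T$ compact and $g:S\to\mathbb R$ continuous.

Here $S$ and $g$ depend on $f$, whereas $K$ and $T$ do not. Formula (1) corresponds to $T=\mathbb R^n\times\mathbb N^*$, and formula (2) to $T=\mathbb R^{2n}\times\mathbb N^*$.

Two elementary estimates will be used repeatedly. First, on any space $\mathbb R^N$ put
$$\chi(h)=2\sum_{i=1}^N\int_0^{|h_i|}\omega(r)\,dr.$$
This function is convex, it vanishes at $0$, and its gradient has modulus $4\sqrt N\omega$. Since $\omega(r)\ge r\,\omega(\|h\|)/\|h\|$ for $0<r\le\|h\|$, we have
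$$\chi(h)\ge W(\|h\|).\tag{5}$$
Second, if $\nabla K$ has modulus $L\omega$ on a product of two convex sets, then integrating $\nabla_sK(x',\cdot)-\nabla_sK(x,\cdot)$ along $[s,s']$ gives, on that product,
$$|K(x',s')-K(x',s)-K(x,s')+K(x,s)|\le L\|s'-s\|\,\omega(\|x'-x\|).\tag{6}$$

We also need the finite-dimensional case of Kryštof's version of the Ilmanen lemma.

**Theorem 5 (insertion, [6])** *Let $g_-\le g_+$ be continuous functions on $\mathbb R^N$ such that $g_-$ and $-g_+$ satisfy (4) on $\mathbb R^N$ for some $\sigma$. Then there is $g\in C^{1,\omega}(\mathbb R^N)$ with $g_-\le g\le g_+$.*

## 3 Main results

The kernel is constructed in Subsection 3.1, and the representation is proved in Subsection 3.2. Subsection 3.3 contains the lower bounds. Subsection 3.4 compares the classes from $LC^2$ to $LC^1$.

### 3.1 Subdifferential inequalities and a staircase kernel

**Lemma 6 (subdifferential inequality)** *Let $f$ be locally Lipschitz on an open convex set $V$.*

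*(a) If (4) holds on $V$, then for all $x\in V$ and $p\in\partial f(x)$,*
$$f(y)\ge f(x)+\langle p,y-x\rangle-\sigma W(\|y-x\|)\qquad(y\in V).\tag{7}$$

*(b) Suppose that for each $x\in V$ there is a $C^1$ function $F\le f$ on $V$ with $F(x)=f(x)$ and $\|\nabla F(y)-\nabla F(x)\|\le\sigma\omega(\|y-x\|)$ for all $y\in V$. Then (4) holds on $V$ with the constant $2\sigma$.*

**Proof.** (a) Let $h=y-x$. For $x'$ near $x$ and $0<\theta<1$, inequality (4) gives
$$\frac{f(x'+\theta h)-f(x')}{\theta}\le f(x'+h)-f(x')+\sigma W(\|h\|).$$
As $(x',\theta)\to(x,0)$, the upper limit of the left side is at least $\langle p,h\rangle$.

(b) By the mean value theorem, (7) holds with $p=\nabla F(x)$. Apply this at the base point $\theta x+(1-\theta)y$, evaluate at $x$ and at $y$, and average with weights $\theta$ and $1-\theta$. The linear terms cancel, and
$$\theta W((1-\theta)r)+(1-\theta)W(\theta r)\le2\theta(1-\theta)W(r).\qquad\square$$

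To compensate the last term of (7), the kernel must exceed its tangent plane by a multiple of $W$ for a large set of slopes. We now construct such a kernel.

For $j\in\mathbb Z$ let $\ell_j=\omega^{-1}(3^{-j})$, so that $\ell_{j-1}\ge3\ell_j$. The *cells of generation $j$* are the intervals $3^{-j}[m-\frac12,m+\frac12)$, $m\in\mathbb Z$. Each cell is the union of three cells of the next generation. For $q\in\mathbb R$, let $a_j(q)$ be $-1$, $0$ or $1$ according as the cell of generation $j$ containing $q$ is the left, middle or right third of its parent. Then $a_j(q)=0$ for all sufficiently negative $j$, and $q=\sum_j a_j(q)3^{-j}$. Define
$$\xi(q)=\frac12\sum_{j\in\mathbb Z}a_j(q)(\ell_{j-1}-\ell_j).$$

On a cell $J$ of generation $j$, the sum of the terms of index at most $j$ is a constant $c_J$. The sum of the other terms lies in $[-\ell_j/2,\ell_j/2]$, and it comes arbitrarily close to both endpoints at interior points of $J$. Thus
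$$\text{the oscillation of }\xi\text{ on }J,\text{ and on the interior of }J,\text{ equals }\ell_j.\tag{8}$$
For adjacent cells with the same parent, the constants $c_J$ increase by $(\ell_{j-1}-\ell_j)/2\ge\ell_j$. Since any two points lie in a common cell, it follows that $\xi$ is nondecreasing. By (8) it is strictly increasing. It is unbounded in both directions, because $c_J=0$ for the cells containing $0$.

Now set
$$\psi(u)=\sup\{q:\xi(q)\le u\},\qquad \Phi(x)=\sum_{i=1}^n\int_0^{x_i}\psi(u)\,du.\tag{9}$$
The function $\psi$ is finite and nondecreasing, $\psi(\xi(q))=q$, and
$$q<\psi(u)\ \Rightarrow\ \xi(q)\le u,\qquad\quad q>\psi(u)\ \Rightarrow\ \xi(q)>u.\tag{10}$$
For $\omega(r)=r$ we get $\xi(q)=q$ and $\Phi=\frac12\|\cdot\|^2$. For $\omega(r)=r^\alpha$ with $\alpha<1$, the function $\psi$ is a self-similar Cantor staircase.

Given $\varepsilon>0$, call $q\in\mathbb R^n$ *$\varepsilon$-admissible* if
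$$\operatorname{dist}\big(3^jq_i,\ \mathbb Z+\tfrac12\big)\ge\varepsilon\qquad\text{for all }j\in\mathbb Z,\ 1\le i\le n.$$

**Lemma 7 (the kernel)** *The function $\Phi$ is convex and $C^1$, and $\nabla\Phi$ has modulus $6\sqrt n\,\omega$ on $\mathbb R^n$. If $q$ is $\varepsilon$-admissible and $u=(\xi(q_1),\dots,\xi(q_n))$, then*
$$\Phi(u+h)\ge\Phi(u)+\langle q,h\rangle+\frac\varepsilon6W(\|h\|)\qquad(h\in\mathbb R^n).\tag{11}$$

**Proof.** Let $v<v'$ be real numbers with $\Delta:=\psi(v')-\psi(v)>0$, and choose $j$ with $2\cdot3^{-j}\le\Delta<6\cdot3^{-j}$. The interval $(\psi(v),\psi(v'))$ contains the interior of a cell of generation $j$. By (10), $\xi$ maps this interior into $[v,v']$, so $v'-v\ge\ell_j$ by (8). Hence $\Delta\le6\omega(v'-v)$. Together with the monotonicity of $\psi$, this proves the first assertion.

Fix $i$ and suppose that $|\psi(v)-q_i|<\varepsilon3^{-j}$. By admissibility, $\psi(v)$ and $q_i=\psi(u_i)$ lie in the interior of the same cell of generation $j$. Choose $q'<q''$ in this cell with both numbers strictly between them. By (10), $v$ and $u_i$ belong to $[\xi(q'),\xi(q'')]$, so $|v-u_i|\le\ell_j$.

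Now take any $v\ne u_i$ and choose $j$ with $\ell_j<|v-u_i|\le\ell_{j-1}$. The preceding paragraph shows that
$$|\psi(v)-q_i|\ge\varepsilon3^{-j}\ge\frac\varepsilon3\,\omega(|v-u_i|).$$
Moreover $\psi(v)-q_i$ has the sign of $v-u_i$. Integrating and summing over $i$, we get
$$\Phi(u+h)-\Phi(u)-\langle q,h\rangle\ge\frac\varepsilon6\chi(h),$$
and (5) gives (11). $\square$

Admissible vectors are scarce. However, a single scalar factor is enough to make all the coordinates of a given vector admissible at once.

**Lemma 8 (choice of the multiplier)** *For every $n\ge1$ and $\delta>0$ there are $\varepsilon>0$ and a compact set $\Theta\subset[1,2]$ with $\dim_H\Theta<\delta$ such that, for each $q\in\mathbb R^n$, the vector $q/\vartheta$ is $\varepsilon$-admissible for some $\vartheta\in\Theta$.*

**Proof.** Choose $k\ge1$ so large that $R:=3^k\ge2nk+1$ and $\log(2nk+1)/\log R<\delta$. Put $\varepsilon=1/(4R^2)$. Divide $I_0=[\frac12,1]$ into $R$ equal closed intervals, retain the first $2nk+1$, and repeat this in each retained interval. The intervals of level $m$ have length $R^{-m}/2$, and the limit set $C$ satisfies $\dim_HC<\delta$. Let $\Theta=\{1/\tau:\tau\in C\}$.

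Given $q$, call the numbers $\mu=3^j|q_i|$ *frequencies*. We need a point $\tau\in C$ outside all the sets
$$D_\mu=\{\tau:\operatorname{dist}(\mu\tau,\mathbb Z+\tfrac12)<\varepsilon\}.$$
If $\mu\le1/R$, then $0\le\mu\tau\le\frac13$ on $I_0$, so $D_\mu$ misses $I_0$.

Suppose that a retained interval $I_m$ of level $m$ misses $D_\mu$ for all frequencies $\mu\le R^{m-1}$. At most $nk$ frequencies lie in $(R^{m-1},R^m]$. For each of them, $\mu I_m$ has length at most $\frac12<1-2\varepsilon$, so $I_m$ meets at most one component of $D_\mu$. That component has length $2\varepsilon/\mu<R^{-m-1}/2$, and therefore meets at most two intervals of level $m+1$.

Consequently one of the $2nk+1$ retained subintervals of $I_m$ misses all these sets. Call it $I_{m+1}$. The common point of the intervals $I_m$ is the required $\tau$. $\square$

### 3.2 Coincidence of $\omega$-weakly convex functions and envelopes of $\Phi$

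Fix a modulus $\omega$ and $\delta>0$. Let $\Phi$ be given by (9), and $\varepsilon,\Theta$ by Lemma 8. Note that $\varepsilon$ and $\Theta$ do not depend on $\omega$. For $f:V\to\mathbb R$ and $t>0$, define the analogue of the Moreau envelope,
$$f^\Phi(z,t)=\inf_{y\in V}\{f(y)+t\Phi(y-z)\}\in[-\infty,\infty).$$

**Theorem 9 (global inversion formula)** *Let $f$ be locally Lipschitz on an open convex set $V\subset\mathbb R^n$. If (4) holds on $V$ and $\lambda\ge6\sigma/\varepsilon$, then*
$$f(x)=\max_{z\in\mathbb R^n,\ t\in\lambda\Theta}\{f^\Phi(z,t)-t\Phi(x-z)\}\qquad(x\in V).\tag{12}$$
*Conversely, if (12) holds for some $\lambda>0$, then (4) holds on $V$ with $\sigma=24\sqrt n\,\lambda$.*

**Proof.** Let $x\in V$ and $p\in\partial f(x)$. Lemma 8, applied to $-p/\lambda$, gives $t\in\lambda\Theta$ such that $q=-p/t$ is $\varepsilon$-admissible. Put
$$z=x-(\xi(q_1),\dots,\xi(q_n)).\tag{13}$$
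Multiply (11), with $h=y-x$, by $t$ and add (7). The linear terms cancel. Since $t\ge\lambda$, we obtain
$$f(y)+t\Phi(y-z)\ge f(x)+t\Phi(x-z)+\Big(\frac{\lambda\varepsilon}6-\sigma\Big)W(\|y-x\|)\qquad(y\in V).\tag{14}$$
Hence $f^\Phi(z,t)-t\Phi(x-z)=f(x)$. For every other pair $(z,t)$ the left side is at most $f(x)$, by the definition of $f^\Phi$. This proves (12).

For the converse, the functions in braces in (12) that are finite have $x$-gradients with modulus $12\sqrt n\,\lambda\omega$. Apply Lemma 6(b). $\square$

We come to the main result. For $\omega(r)=r^\alpha$, the equivalence of its first two assertions is [4, Theorem 8].

**Theorem 10 (coincidence with a single kernel)** *For a locally Lipschitz function $f$ on an open set $U\subset\mathbb R^n$, the following are equivalent:*

*(i) $f$ is $\omega$-weakly convex;*

*(ii) $f$ is lower-$C^{1,\omega}$;*

*(iii) near each point of $U$, formula (3) holds for some $\rho>0$, $\lambda\in\mathbb N^*$ and $g\in C^{1,\omega}(\mathbb R^{n+1})$;*

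*(iv) assertion (iii) holds with the interval $[\lambda,2\lambda]$ in (3) replaced by $\lambda\Theta$.*

**Proof.** Write $s=(z,t)$ and $K(x,s)=t\Phi(x-z)$. By Lemma 7, $K$ is jointly $C^{1,\omega}$. So each of (iii) and (iv) implies (ii). By Lemma 6(b), (ii) implies (i).

(i) $\Rightarrow$ (iii) and (iv). Given $x_0\in U$, take $V$ and $\sigma$ from Definition 2, a closed ball $B\subset V$ centered at $x_0$, and an integer $\lambda\ge6(\sigma+1)/\varepsilon$. Since $\partial f$ is bounded on $B$ and $\xi$ is monotone, the points (13) associated with $x\in B$ lie in some cube $[-\rho,\rho]^n$. Put $Q=[-\rho,\rho]^n\times[\lambda,2\lambda]$.

Let $Z$ be the set of pairs $(x,s)\in B\times([-\rho,\rho]^n\times\lambda\Theta)$ such that
$$f(y)+K(y,s)\ge f(x)+K(x,s)+W(\|y-x\|)\qquad(y\in B).\tag{15}$$
This set is compact, and by (14) it projects onto $B$.

Multiply $K$ by a smooth compactly supported function equal to $1$ on $B\times Q$, and keep the notation $K$. Then $\nabla K$ has modulus $L\omega$ on the whole space, for some $L\ge1$. For $s'\in\mathbb R^{n+1}$ set
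$$g_+(s')=\min_{y\in B}\{f(y)+K(y,s')\},$$
$$g_-(s')=\max_{(x,s)\in Z}\{f(x)+K(x,s')-L^2\chi(s'-s)\}.$$
Both functions are locally Lipschitz. By Lemma 6(b), $g_-$ and $-g_+$ satisfy (4) on $\mathbb R^{n+1}$ with some constant.

We claim that $g_-\le g_+$. Let $(x,s)\in Z$ and $y\in B$, and put $r=\|y-x\|$, $h=\|s'-s\|$. By (15) and (6),
$$f(y)+K(y,s')\ge f(x)+K(x,s')+(r-Lh)\,\omega(r).$$
The last term is nonnegative if $r\ge Lh$. Otherwise it is at least
$$-Lh\,\omega(Lh)\ge-L^2W(h)\ge-L^2\chi(s'-s).$$
This proves the claim.

Theorem 5 now gives $g\in C^{1,\omega}(\mathbb R^{n+1})$ with $g_-\le g\le g_+$. From $g\le g_+$ we get $g(s)-K(x,s)\le f(x)$ on $B\times Q$. For $(x,s)\in Z$ we have $g(s)\ge g_-(s)\ge f(x)+K(x,s)$, so equality holds on $Z$. Since $Z$ projects onto $B$, both (iii) and (iv) follow. $\square$

**Remark 11 (size of the parameter set)** By Theorem 10, the kernel $t\Phi(x-z)$ generates $LC^{1,\omega}$ with
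$$T=\mathbb R^n\times\bigcup_{\lambda\in\mathbb N^*}\lambda\Theta\subset\mathbb R^{n+1},\qquad\dim_HT<n+\delta.$$
If $\omega(r)=r$, inequality (11) holds for every $q$. The proof then works with $\Theta=\{1\}$ and returns Rockafellar's formula (1).

### 3.3 Optimality of the number of parameters

Now let $K\in C^{1,\omega}(\mathbb R^n\times\mathbb R^d)$ be arbitrary. Neither convexity nor translation invariance is assumed. Fix a closed ball $B\subset\mathbb R^n$, a closed cube $\Sigma\subset\mathbb R^d$, and $L\ge1$ such that $\nabla K$ has modulus $L\omega$ on $B\times\Sigma$.

For $E\subset\Sigma$, let $G_B(E)$ be the set of $(x,p)\in B\times\mathbb R^n$ for which some $s\in E$ satisfies
$$p=\nabla_xK(x,s),\qquad K(y,s)\ge K(x,s)+\langle p,y-x\rangle+W(\|y-x\|)\quad(y\in B).\tag{16}$$
This set is compact when $E$ is closed.

**Lemma 12 (volume estimate)** *There is a bounded function $\kappa$ on $(0,1]$ such that*
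$$|G_B(E)|\le\kappa(h)\,h^n$$
*for every closed $E\subset\Sigma$ of diameter at most $h\in(0,1]$. It can be chosen so that:*

*(a) if $\omega$ is non-Lipschitz, then $\kappa(h)\to0$ as $h\to0$;*

*(b) if $\omega(r)=r^\alpha$ with $0<\alpha<1$, then $\kappa(h)=O(h^\eta)$, where $\eta>0$ depends only on $n$, $\alpha$ and $L$.*

**Proof.** Let $(x,p),(x',p')\in G_B(E)$ and $r=\|x-x'\|$. The equality in (16) gives
$$\|p-p'\|\le L\omega(\|x-x'\|+h).\tag{17}$$
Adding the two inequalities (16), evaluated at $x'$ and $x$ respectively, and using (6), we get
$$2r\omega(r)\le r\|p-p'\|+Lh\,\omega(r).$$
If $r>Lh$, this implies $\omega(r)\le\|p-p'\|$. In all cases, therefore,
$$\|x-x'\|\le Lh+\omega^{-1}(\|p-p'\|).\tag{18}$$

Let $A$ be the projection of $G_B(E)$ on the $p$-space. By (18), each fiber of this projection has diameter at most $Lh$. Fubini's theorem gives
$$|G_B(E)|\le(Lh)^n|A|.\tag{19}$$
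The set $A$ lies in a fixed cube containing $\nabla_xK(B\times\Sigma)$, of side $\rho_0$ say. This proves the first assertion.

Assume now that $\omega$ is non-Lipschitz, so that $\omega^{-1}(r)/r\to0$ as $r\to0$. For each $\rho>0$ we can then choose an integer $M=M(\rho)\ge8$ with
$$L\,\omega\Big((L+1)M\,\omega^{-1}\big(4\sqrt n\,\rho/M\big)\Big)\le\frac\rho4.\tag{20}$$
Put $\gamma=1/(4L+2)$.

*Claim.* Divide a cube of side $\rho$ into $M^n$ closed cubes of side $a=\rho/M$. If $\omega(h)\le a$, then at least $\gamma M^n$ of them miss $A$.

Consider a row of $M$ small cubes parallel to the first axis, and let $e$ be the number of those that miss $A$. It suffices to show that $e\ge\gamma M$, and we may assume $e<M$. Going along the row, choose $(x_i,p_i)\in G_B(E)$, $1\le i\le M-e$, with $p_i$ in the $i$-th cube that meets $A$. If $e_i$ cubes are skipped between $p_i$ and $p_{i+1}$, then
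$$\|p_{i+1}-p_i\|\le2\sqrt n\,a+e_ia,\qquad\sum_ie_i\le e.$$
Put $b=\omega^{-1}(4\sqrt n\,a)$ and note that $h\le b$. By (18),
$$\|x_{i+1}-x_i\|\le(L+1)b+\omega^{-1}(2e_ia).$$
There are at most $M-1$ steps and $\omega^{-1}$ is superadditive, so
$$\|x_{M-e}-x_1\|+h\le(L+1)Mb+\omega^{-1}(2ea).$$
On the other hand, $\|p_{M-e}-p_1\|\ge(M-e-2)a$. Using (17), the subadditivity of $\omega$ and (20), we obtain
$$(M-e-2)a\le\frac{Ma}4+2Lea.$$
Since $M\ge8$, this gives $M/2\le(2L+1)e$, which proves the claim.

Define $\rho_{k+1}=\rho_k/M(\rho_k)$. Applying the claim successively to the cubes of sides $\rho_0,\dots,\rho_{k-1}$ that meet $A$, we find
$$|A|\le(1-\gamma)^k\rho_0^n\qquad\text{whenever }\omega(h)\le\rho_k.$$
Together with (19), this proves (a).

If $\omega(r)=r^\alpha$, the left side of (20) equals $4\sqrt n\,L(L+1)^\alpha M^{\alpha-1}\rho$. So $M$ can be chosen to depend only on $n,\alpha,L$, and $\rho_k=\rho_0M^{-k}$. For small $h$, take the largest $k$ with $h^\alpha\le\rho_k$. This gives (b) with $\eta=-\alpha\log(1-\gamma)/\log M$. $\square$

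**Theorem 13 (lower bounds)** *Suppose that $(K,T)$ generates $LC^{1,\omega}$, where $K\in C^{1,\omega}(\mathbb R^n\times\mathbb R^d)$. Then $\mathcal H^n(T)>0$. Moreover:*

*(a) if $\omega$ is non-Lipschitz, then $T$ is not $\sigma$-finite for $\mathcal H^n$, and in particular $d\ge n+1$;*

*(b) if $\omega(r)=r^\alpha$ with $0<\alpha<1$, then $\dim_HT>n$.*

**Proof.** For $w=(x,p)\in\mathbb R^{2n}$ consider the concave $C^{1,\omega}$ function
$$f_w(y)=-\langle p,y-x\rangle-\chi(y-x).\tag{21}$$
Represent it near $x$ as in Definition 4, and let $s\in T$ attain the maximum at $x$. For $y$ near $x$,
$$K(y,s)-K(x,s)\ge f_w(x)-f_w(y)\ge\langle p,y-x\rangle+W(\|y-x\|).\tag{22}$$
In particular $p=\nabla_xK(x,s)$, and (16) holds for every sufficiently small ball $B$ containing $x$. Hence
$$\mathbb R^{2n}=\bigcup_{B,\Sigma}G_B(T\cap\Sigma),\tag{23}$$
where $B$ runs over the closed balls with rational center and radius, and $\Sigma$ over the cubes $[-N,N]^d$, $N\in\mathbb N^*$.

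Fix $B$ and $\Sigma$. If $E\subset\Sigma$ is covered by closed sets $E_i\subset\Sigma$ of diameters at most $h_i\in(0,1]$, then by Lemma 12 the outer measure of $G_B(E)$ is at most $\sum_i\kappa(h_i)h_i^n$. Therefore $G_B(E)$ is Lebesgue null in each of the following cases:

- $\mathcal H^n(E)=0$;
- $\mathcal H^n(E)<\infty$ and $\omega$ is non-Lipschitz;
- $\dim_HE\le n$ and $\omega(r)=r^\alpha$ with $\alpha<1$, because then $\mathcal H^{n+\eta}(E)=0$.

If any conclusion of the theorem failed, (23) would thus express $\mathbb R^{2n}$ as a countable union of null sets. $\square$

In (1), the multiplier $t$ is chosen once for each $f$ and takes no part in the maximization. For a non-Lipschitz modulus, Theorem 13 excludes this when $t$ is drawn from a prescribed countable set. For Hölder moduli we can exclude any finite number of real constants adapted to $f$, such as a multiplier, a linear tilt and a linear change of variables.

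**Theorem 14 (constants adapted to the function)** *Let $0<\alpha<1$, $m\ge1$ and $K\in C^{1,\alpha}(\mathbb R^n\times\mathbb R^n\times\mathbb R^m)$. There is an $\alpha$-weakly convex function $f$ on $\mathbb R^n$ which, on no neighborhood of $0$, has the form*
$$f(x)=\max_{s\in S}\{g(s)-K(x,s,\nu)\}\tag{24}$$
*with $\nu\in\mathbb R^m$, $S\subset\mathbb R^n$ compact and $g:S\to\mathbb R$.*

**Proof.** For $j\ge1$ let $D_j$ be the closed ball with center $c_j=(2^{-j},0,\dots,0)$ and radius $r_j=2^{-j-2}$. These balls are disjoint and lie in the unit ball. With the notation (21), put $b_{j,w}=\frac12W(r_j)+f_w$.

For $w=(c_j,0)$, this function is positive at $c_j$ and, by (5), negative on the boundary of $D_j$. By continuity there is $0<\varepsilon_j<r_j$ with the following property: if $B_j=\overline B(c_j,\varepsilon_j)$ and $w\in P_j:=B_j\times\overline B(0,\varepsilon_j)$, then $b_{j,w}$ is positive on $B_j$ and negative on the boundary of $D_j$. By concavity it is also negative outside $D_j$.

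Choose $w_j\in P_j$ independently and uniformly at random, and set
$$f=\max\{0,b_{1,w_1},b_{2,w_2},\dots\}.$$
At each point at most one of these functions is positive, so the maximum is attained, and $f=b_{j,w_j}$ on $B_j$. Their gradients are uniformly bounded on bounded sets and have a common Hölder constant. Thus $f$ is locally Lipschitz, and it is $\alpha$-weakly convex by Lemma 6(b).

Suppose that (24) holds near $0$. Arguing as in (22), we see that for some $N\in\mathbb N^*$ the following event occurs:
$$\mathcal E_N:\quad\text{there is }\nu\in[-N,N]^m\text{ such that }w_j\in G_{B_j}\big([-N,N]^n\times\{\nu\}\big)\text{ for all }j\ge N.$$
It remains to show that each $\mathcal E_N$ has probability zero.

Fix $N$ and apply Lemma 12(b) with $\Sigma=[-N,N]^{n+m}$. All the balls $B_j$ lie in the unit ball, so the same $L$, and hence the same $\eta$, serves for all $j$. Choose an integer $k>m/\eta$.

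Subdivide $[-N,N]^m$ into $O(h^{-m})$ closed cubes $\Lambda$, and $[-N,N]^n$ into $O(h^{-n})$ closed cubes, all of diameter at most $h/2$. For each fixed $j$, and uniformly in $\Lambda$,
$$\big|G_{B_j}([-N,N]^n\times\Lambda)\big|=O(h^{-n}h^{n+\eta})=O(h^\eta).$$
By the independence of $w_N,\dots,w_{N+k-1}$, the event $\mathcal E_N$ is contained in an event of probability $O(h^{-m+k\eta})$. Letting $h\to0$ completes the proof. $\square$

### 3.4 Classification

For the largest class of the scale, the kernel has to vary with the function.

**Proposition 15 (the class $LC^1$)** *A function is lower-$C^1$ if and only if, near each point, it has a representation (3) for some modulus $\omega$. No pair $(K,T)$ with $K\in C^1(\mathbb R^n\times\mathbb R^d)$ generates $LC^1$, whatever the value of $d$.*

**Proof.** In a lower-$C^1$ representation, the maps $\nabla_xF(\cdot,s)$ are uniformly equicontinuous on a smaller closed ball. So they have a common modulus: take the least concave majorant of their joint modulus of continuity, and add $r$. Theorem 10 then gives (3). The converse is immediate.

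Let $K$ be $C^1$, and let $\omega_N$ be a modulus for $\nabla_xK$ on $[-N,N]^{n+d}$. Then
$$\omega=\sum_{N\ge1}2^{-N}\sqrt{\omega_N/\omega_N(1)}$$
is a modulus, and $\omega(r)/\omega_N(r)\to\infty$ as $r\to0$ for every $N$. The function $-\chi$ associated with $\omega$ is $C^1$. If it had a representation with kernel $K$ near $0$, then (22) would give some $s$ with $\nabla_xK(0,s)=0$ and, for some $N$ and all small $y$,
$$\|y\|\,\omega(\|y\|)\le K(y,s)-K(0,s)\le\|y\|\,\omega_N(\|y\|).$$
This is impossible. $\square$

The table collects the conclusions for generating pairs $(K,T)$ on $\mathbb R^n$. The last row follows from Proposition 15, and the others from Remark 11 and Theorem 13.

| Class | Joint regularity of $K$ | Possible | Impossible |
|---|---|---|---|
| $LC^2=LC^{1,1}$ | $C^{1,1}$ | $T=\mathbb R^n\times\mathbb N^*$ (Rockafellar) | $\mathcal H^n(T)=0$ |
| $LC^{1,\alpha}$, $0<\alpha<1$ | $C^{1,\alpha}$ | $T\subset\mathbb R^{n+1}$ with $\dim_HT<n+\delta$, for any $\delta>0$ | $\dim_HT\le n$ |
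| $LC^{1,\omega}$, $\omega$ non-Lipschitz | $C^{1,\omega}$ | $T\subset\mathbb R^{n+1}$ with $\dim_HT<n+\delta$, for any $\delta>0$ | $T$ $\sigma$-finite for $\mathcal H^n$ |
| $LC^1$ | $C^1$ | none | every $T\subset\mathbb R^d$, for every $d$ |
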